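# Covert Distributed Detection over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary hypothesis testing by the nodes of a discrete memoryless network whose transmissions must remain undetectable to a warden. Every node may observe a source, relay, and interact with the others. Covertness is required for every source law in a closed family that contains the null. We assume finite alphabets, a strictly positive alternative, independent noises at different nodes, a shared key, and the usual conditions on the warden's channel.

We determine the Stein-exponent for every network of point-to-point channels, cycles included. It is a minimum over cuts of a channel term plus a source term. The source term ranges over the conflicting beliefs that the nodes can hold without any of them noticing. We also determine the exponent for networks with broadcast and interference that have a loudest input, for every relay channel, and for every network with enough channel uses per sample. For the remaining networks we give upper and lower bounds. One consequence is that a covert return link with a zero in its transition law, of the kind that lets some input exclude some output, removes the known penalty for covertness under the alternative.

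Finally, we find the whole trade-off between the two error exponents when both hypotheses are strictly positive, covertness is imposed under both, and the network is well connected and has enough channel uses per sample.

## I. Introduction

In distributed detection, several terminals observe the components of a memoryless vector source. One of them, the decision center, has to tell whether the source follows a null law $P$ or an alternative law $Q$. The *Stein-exponent* is the best exponential decay of the probability of missing the alternative, among schemes whose false-alarm probability stays below a level $\epsilon<1$.

Ahlswede and Csiszár [2] posed this problem for rate-limited links. When the terminals send a sublinear number of noise-free bits and $Q$ is strictly positive, the exponent is the least divergence $D(\pi\|Q)$ over the laws $\pi$ with the marginals of $P$. This is due to Han [3] and to Shalaby and Papamarcou [4].

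Bounhar, Sarkiss and Wigger [5] added the requirement that a warden must not notice the communication. Salihou Adamou and Wigger [1] solved this problem for one sensor connected to the decision center by one discrete memoryless channel (DMC). Their answer is built from three exponents $E_1,E_2,E_3$, recalled in Section III, which first arose in [6] under a constraint on the expected input cost. Two mechanisms lie behind it. First, a covert sensor may transmit at full power if it does so only after a rare event. Second, a *partially-connected* DMC, in which some input excludes an otherwise possible output, allows a faint signal to be trusted completely.

These results leave open what a covert sensor network can achieve, and [1] names systems with several sensors or decision centers as an open direction. In a network, the events that are rare for a node depend on what the other nodes tell it. Faint messages can be corrupted at no cost in the exponent, so different nodes may form different pictures of the source. A node is free to raise an alarm only if its own picture is implausible. The problem is to find exactly which combinations of pictures the best protocol can expose.

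We work with finite alphabets, a strictly positive $Q$, independent noises at different nodes, a key shared by the nodes, and the standard conditions [7], [8] on the warden's channel. Covertness is imposed for every source law in a closed family $\mathcal F$ containing $P$. The two scenarios of [1] are $\mathcal F=\{P\}$ and $\mathcal F=\{P,Q\}$. Larger families describe networks that must stay hidden even if the source model is wrong. Under these assumptions we prove the following.

- **A cut formula.** Theorem 1 gives the Stein-exponent in single-letter form, for every $\mathcal F$ and $\epsilon$, on every network of point-to-point DMCs. It also gives the exponent for networks with a loudest input, for relay channels, and for all networks with enough channel uses per sample. In the other cases we obtain only bounds.
- **The value of feedback.** On a fully-connected link, covertness under the alternative costs the term $E_3$ of [1], and covertness under all source laws makes the sensor useless. Any partially-connected return link removes both losses, although it must itself be used covertly. A fully-connected return link changes nothing.
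- **Both error exponents.** Let $P$ and $Q$ be strictly positive and $\mathcal F=\{P,Q\}$. On a well-connected network with enough channel uses per sample, the achievable pairs are those of a centralized observer, truncated by two Stein bounds (Theorem 2).

In our scheme the nodes quietly flood the network with a small sample of their data and cross-check what they hear. Rare loud signals come from [6], [1], the hiding of pulses from [9], and the idea of reserving a signal for the rare event of an error from feedback coding [10]. The converse runs an arbitrary protocol on an auxiliary network that contains several copies of each node. This device comes from impossibility proofs in distributed computing [11], [12]. We combine it with the blowing-up argument of [4].

Among related works, Bouette and Wigger [13] treat two sensors on a multiple-access channel under a sublinear cost constraint that holds with probability one, which rules out alarms. Definition 2 below extends their classification of channels. Ling and Scarlett [14] give max-flow bounds for relaying one bit over a noisy network, without correlated sources or covertness. Hamad, Wigger and Sarkiss [15] study testing against independence over multi-hop lines of noise-free links.

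***Notation:*** Boldface letters are vectors indexed by nodes. For a probability mass function (pmf) $F$ on a product alphabet, $F_j$ and $F_{\mathcal A}$ are its marginals. The type of a sequence is its empirical pmf, and distances between pmfs are in the maximum norm. Logarithms are natural. We use the method of types [16] freely.

## II. Problem Setup

A set $\mathcal J$ of $J$ nodes contains the decision center $d$. Node $j$ observes a sequence $U_j^n$ over a finite alphabet $\mathcal U_j$, where $|\mathcal U_j|=1$ for a pure relay. The vectors $\mathbf U_1,\dots,\mathbf U_n$ are independent and identically distributed (i.i.d.), with pmf $P$ under $\mathcal H=0$ and $Q$ under $\mathcal H=1$. As in [1], [4], we assume
$$Q(\mathbf u)>0\quad\text{for all }\mathbf u\in\mathcal U\triangleq\textstyle\prod_j\mathcal U_j. \tag{1}$$

The nodes use a memoryless network $N=\lfloor\kappa n\rfloor$ times, where $\kappa>0$. The input alphabet $\mathcal X_j$ of node $j$ contains a silence symbol $0$. Given the input vector $\mathbf x\in\mathcal X\triangleq\prod_j\mathcal X_j$, the outputs $Y_j\sim\Gamma_j(\cdot|\mathbf x)$ of the nodes are independent. The warden's output $Z\sim\Gamma_Z(\cdot|\mathbf x)$ may be correlated with them. All alphabets are finite, and
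$$\Gamma_Z(\cdot|\mathbf 0)\notin\operatorname{conv}\{\Gamma_Z(\cdot|\mathbf x):\mathbf x\ne\mathbf 0\}, \tag{2a}$$
$$\operatorname{supp}\Gamma_Z(\cdot|\mathbf x)\subseteq\operatorname{supp}\Gamma_Z(\cdot|\mathbf 0)\quad\text{for all }\mathbf x. \tag{2b}$$

The nodes share a key $K$. It is an arbitrary finite random variable, independent of the sources and hidden from the warden. Inputs and decision have the form
$$X_{j,t}=f_{j,t}(U_j^n,K,Y_j^{t-1}),\qquad \hat{\mathcal H}=g(U_d^n,K,Y_d^N). \tag{3}$$
The error probabilities are $\alpha_n=\Pr[\hat{\mathcal H}=1|\mathcal H=0]$ and $\beta_n=\Pr[\hat{\mathcal H}=0|\mathcal H=1]$.

Let $\mathcal F$ be a closed set of pmfs on $\mathcal U$ with $P\in\mathcal F$. Write $P^F_{Z^N}$ for the law of the warden's outputs when the sources are i.i.d. $F$. A sequence of schemes is *covert* if
$$\lim_{n\to\infty}D\big(P^F_{Z^N}\,\big\|\,\Gamma_Z(\cdot|\mathbf 0)^{\otimes N}\big)=0\quad\text{for every }F\in\mathcal F. \tag{4}$$

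**Definition 1.** For $\epsilon\in[0,1)$, the Stein-exponent $\theta^*_{\mathcal F}(\epsilon)$ is the supremum of $\liminf_n-\frac1n\log\beta_n$ over covert sequences of schemes with $\limsup_n\alpha_n\le\epsilon$.

**Definition 2.** For $i\ne j$, there is an *edge* $i\to j$ if $\Gamma_j(\cdot|\mathbf x)\ne\Gamma_j(\cdot|\mathbf x')$ for two input vectors that differ only in entry $i$. The edge is *partially-connected*, written $i\Rightarrow j$, if the two pmfs can be chosen with different supports. The set $\operatorname{an}(j)$ consists of $j$ and all nodes with a directed path to $j$. A *cut* is a set $\mathcal S\subseteq\mathcal J$ that contains $d$ and is entered by no partially-connected edge.

The whole set $\mathcal J$ is a cut. By changing one entry at a time, one sees that $\Gamma_j(\cdot|\mathbf x)$ depends only on $x_j$ and on the $x_i$ with $i\to j$. Its support depends only on $x_j$ and on the $x_i$ with $i\Rightarrow j$.

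**Remark 1.** In a *point-to-point network*, each link $e$ is an independent DMC $\Gamma_e$ between two distinct nodes, with its own input and output. The input of a node is the tuple of inputs of its outgoing links. A link is fully-connected if all its rows have the same support, and partially-connected otherwise. A fully-connected link has *weight*
$$w_e\triangleq\max_x D\big(\Gamma_e(\cdot|0)\,\|\,\Gamma_e(\cdot|x)\big).$$
Conditions (2) hold if the warden observes each link through a separate DMC that satisfies them.

## III. Results

The source term of a cut is defined through the following notion. The variable $\tilde U_{j,k}$ stands for what node $j$ believes node $k$ to observe.

**Definition 3.** A *belief system* for a cut $\mathcal S$ is a family of jointly distributed random variables $\tilde U_{j,k}\in\mathcal U_k$, for $j\in\mathcal S$ and $k\in\operatorname{an}(j)$, such that:

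- **(B1)** for each $j\in\mathcal S$, the vector $(\tilde U_{j,k})_k$ has pmf $F^{(j)}_{\operatorname{an}(j)}$ for some $F^{(j)}\in\mathcal F$;
- **(B2)** the vector $(\tilde U_{d,k})_k$ has pmf $P_{\operatorname{an}(d)}$;
- **(B3)** if $j\in\mathcal S$ and $i\Rightarrow j$, then $\tilde U_{i,k}=\tilde U_{j,k}$ for all $k\in\operatorname{an}(i)$.

Define
$$E(\mathcal S)\triangleq\min D(\pi\|Q), \tag{5}$$
where $\pi$ ranges over the pmfs on $\mathcal U$ for which some belief system has $\tilde U_{j,j}\sim\pi_j$ for all $j\in\mathcal S$. The feasible set is compact and contains $P$.

The channel terms are
$$c(\mathcal S,\mathbf x)\triangleq\sum_{j\in\mathcal S}D\big(\Gamma_j(\cdot|\mathbf 0)\,\big\|\,\Gamma_j(\cdot|\mathbf 0_{\mathcal S},\mathbf x_{\mathcal J\setminus\mathcal S})\big),\qquad C(\mathcal S)\triangleq\max_{\mathbf x}c(\mathcal S,\mathbf x). \tag{6}$$
They are finite because $\mathcal S$ is a cut, and $C(\mathcal J)=0$. With $\mathcal S$ ranging over cuts and $p$ over pmfs on $\mathcal X$, let
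$$\underline\theta\triangleq\max_p\min_{\mathcal S}\big\{E(\mathcal S)+\kappa\,\mathbb E_p[c(\mathcal S,\mathbf X)]\big\},\qquad \overline\theta\triangleq\min_{\mathcal S}\big\{E(\mathcal S)+\kappa\,C(\mathcal S)\big\}. \tag{7}$$
We call $\mathbf x^\star$ a *loudest input* if $c(\mathcal S,\mathbf x^\star)=C(\mathcal S)$ for every cut.

**Theorem 1 (Stein-Exponent of a Covert Network).** Assume (1) and (2), and fix $\epsilon\in[0,1)$. Every network of Section II satisfies
$$\underline\theta\le\theta^*_{\mathcal F}(\epsilon)\le\overline\theta. \tag{8}$$
Moreover:

1. If the network has a loudest input, then $\theta^*_{\mathcal F}(\epsilon)=\underline\theta=\overline\theta$.
2. For all sufficiently large $\kappa$, we have $\theta^*_{\mathcal F}(\epsilon)=\min\{E(\mathcal S):C(\mathcal S)=0\}$.
3. If the network is a relay channel, that is, $\mathcal J=\{1,2,d\}$ with $|\mathcal Y_1|=|\mathcal U_2|=|\mathcal X_d|=1$, then $\theta^*_{\mathcal F}(\epsilon)=\underline\theta$.

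Every exponent below $\underline\theta$ is achieved with a key of $O(\log^7n)$ bits and with (4) holding uniformly over $\mathcal F$. If $\mathcal F$ contains all pmfs, the scheme is also covert for every individual source sequence. The converses hold for keys of any length, and also if total variation replaces divergence in (4).

*Proof:* See Section IV-A for achievability and Section V for the converses. ∎

**Remark 2.** Every point-to-point network has a loudest input, in which each link carries a symbol that attains its weight. So does every two-node network. So does every network with inputs $x_i\ge0$ and laws $\Gamma_j(\cdot|\mathbf x)=W_j(\cdot|\sum_ig_{ij}x_i)$, where $g_{ij}\ge0$ and $D(W_j(\cdot|0)\|W_j(\cdot|v))$ is nondecreasing in $v$. This last class has both broadcast and interference.

**Remark 3.** The term $E(\mathcal S)$ simplifies in two cases.

- If $\mathcal F=\{P\}$, the constraint in (5) is $\pi_j=P_j$ for all $j\in\mathcal S$.
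- If the graph is strongly connected, split $\mathcal S$ into the components formed by its partially-connected edges, ignoring their directions. Then (B3) says that the nodes of a component hold the same belief. So each component chooses one $F\in\mathcal F$, the component of $d$ chooses $P$, and $\pi_j=F_j$ throughout each component.

**Corollary 1 (Point-to-Point Networks).** Under (1) and (2), every point-to-point network has
$$\theta^*_{\mathcal F}(\epsilon)=\min_{\text{cuts }\mathcal S}\Big\{E(\mathcal S)+\kappa\sum_{e\text{ enters }\mathcal S}w_e\Big\}. \tag{9}$$
With one set of encoders, all nodes can act as decision centers and attain their own optimal exponents simultaneously.

*Proof:* Formula (9) follows from Theorem 1 and Remark 2. The loudest input does not depend on $d$, and neither do the encoders of Section IV-A. ∎

We next return to the setting of [1]. A sensor observes $U^n$, the decision center observes $V^n$, and $\kappa=1$. For a fully-connected forward link of weight $w$, the exponents of [1] are
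$$E_1=\min_{\substack{\pi_U=P_U\\ \pi_V=P_V}}D(\pi\|Q),\qquad E_2=D(P_V\|Q_V)+w,\qquad E_3=\min_{\substack{\pi_U=Q_U\\ \pi_V=P_V}}D(\pi\|Q).$$

**Corollary 2 (Feedback).** Let the forward link be fully-connected with $w>0$, and allow an independent return link from the decision center to the sensor. Assume (1), and assume (2) for the two inputs together. Then $\theta^*_{\mathcal F}(\epsilon)$ is as follows.

| $\mathcal F$ | Return link absent or fully-connected | Return link partially-connected |
|---|---|---|
| $\{P\}$ | $\min\{E_1,E_2\}$ | $\min\{E_1,E_2\}$ |
| $\{P,Q\}$ | $\min\{E_1,E_2,E_3\}$ | $\min\{E_1,E_2\}$ |
| all pmfs | $D(P_V\Vert Q_V)$ | $\min\{E_1,E_2\}$ |

*Proof:* The cuts are $\{d\}$ and $\mathcal J$, and the first contributes $E_2$. With a partially-connected return link, Remark 3 gives $E(\mathcal J)=E_1$. Otherwise (B3) is void, so $\pi_V=P_V$ while $\pi_U$ may be the marginal of any member of $\mathcal F$. ∎

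If the forward link is partially-connected, then $\mathcal J$ is the only cut and (B3) gives the exponent $E_1$. All four exponents of [1] are thus special cases of (9).

The next example shows why Definition 3 needs a joint distribution. It would not suffice to assign a law to each node and compare these laws edge by edge.

**Example 1.** Let $\mathcal F=\{P,Q\}$. Sensors 1 and 2 each have partially-connected links to sensor 3 and to $d$. Sensor 3 has a fully-connected link of weight $w>0$ to $d$, which observes no source.

The bits $U_1,U_2$ are uniform. They are independent under $Q$ and differ with probability $q$ under $P$. Under both hypotheses $U_3$ is independent of $(U_1,U_2)$, and $Q_3$ is strictly positive.

The cut $\{1,2,d\}$ contributes $\kappa w$. For the cut $\mathcal J$, condition (B3) forces nodes 3 and $d$ to hold the same pair of bits. If $q\ne1/2$, the law of this pair forces node 3 to believe $P$. If $q=1/2$, it may believe $Q$. Hence
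$$\theta^*_{\mathcal F}(\epsilon)=\begin{cases}\min\{D(P_3\|Q_3),\ \kappa w\},&q\ne1/2,\\ 0,&q=1/2.\end{cases}$$
Sensors 1 and 2 contribute no exponent of their own. Yet any difference between their joint laws makes sensor 3 useful.

Our second theorem concerns both error probabilities. A pair $(\theta_0,\theta_1)$ is *achievable* if some covert sequence of schemes has $\liminf-\frac1n\log\alpha_n\ge\theta_0$ and $\liminf-\frac1n\log\beta_n\ge\theta_1$. Let $\mathcal R_{\rm cen}$ be the set of pairs achievable by an observer of all of $\mathbf U^n$, which is Hoeffding's region [17].

Call the network *well connected* if, for every nonempty proper subset $\mathcal S$ of nodes, there are $j\in\mathcal S$ and an input $\mathbf x$ vanishing on $\mathcal S$ with $\Gamma_j(\cdot|\mathbf x)\ne\Gamma_j(\cdot|\mathbf 0)$. This implies that the graph is strongly connected. For point-to-point networks the two properties are equivalent.

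**Theorem 2 (Both Error Exponents).** Let $P\ne Q$ be strictly positive, let $\mathcal F=\{P,Q\}$, and let the network be well connected and satisfy (2). Put $E_{\rm II}=E(\mathcal J)$, and let $E_{\rm I}$ be the same quantity with $P$ and $Q$ interchanged. There is a finite $\kappa_0$ such that, for $\kappa\ge\kappa_0$, a pair of positive numbers $(\theta_0,\theta_1)$ is achievable if and only if
$$(\theta_0,\theta_1)\in\mathcal R_{\rm cen},\qquad\theta_0\le E_{\rm I},\qquad\theta_1\le E_{\rm II}. \tag{10}$$

*Proof:* See Sections IV-B and V-D. ∎

**Remark 4.** In this setting, the best exponent of $\alpha_n+\beta_n$ is the minimum of $E_{\rm I}$, $E_{\rm II}$ and the Chernoff information of $P$ and $Q$. Suppose that the partially-connected edges join all nodes into one component. For product pmfs, $E_{\rm II}=D(P\|Q)$ and $E_{\rm I}=D(Q\|P)$ then strictly exceed the Chernoff information. By lower semicontinuity this persists for nearby correlated sources. For all these sources, the covert network has the same Bayesian exponent as a centralized observer.

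## IV. Proof of the Achievability Results

### A. Achievability in Theorem 1

It suffices to achieve
$$\min_{\mathcal S}\big\{E(\mathcal S)+\kappa\,c(\mathcal S,\mathbf x^\star)\big\} \tag{11}$$
for an arbitrary fixed $\mathbf x^\star\in\mathcal X$, without using (2a). Indeed, $b$ consecutive channel uses form one use of a network that has the same edges of both kinds, satisfies (2b), and has ratio $\kappa/b$. Applying (11) to that network covers every $p$ in (7) with denominator $b$, and rational $p$ are dense.

#### 1) Coding scheme

Put $\lambda=\lceil\log n\rceil$, $s=\lambda^3$ and $\mu=\lambda^{-1/2}$. Divide time into $\lambda$ blocks of length $\ell=\lfloor N/\lambda\rfloor$. All nodes are silent in the leftover time. During a block, each node is either *calm* or *alarmed*. All nodes start calm, and an alarm is permanent.

*Key.* Each block contains $L=O(\lambda^5)$ disjoint windows of length $\lfloor\ell/L\rfloor$. The key selects one position in each window, called a *slot*. It also selects $s$ sampling times in $\{1,\dots,n\}$. All selections are uniform and independent, so the key has $O(\log^7n)$ bits. Outside the slots, a calm node sends $0$ and an alarmed node $j$ sends $x_j^\star$.

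*Sending a bit.* For each edge $i\to j$, fix inputs $\mathbf x^+,\mathbf x^-$ that differ only in entry $i$, and an output $y^*$, such that
$$\gamma^+\triangleq\Gamma_j(y^*|\mathbf x^+)>\gamma^-\triangleq\Gamma_j(y^*|\mathbf x^-).$$
If $i\Rightarrow j$, choose them with $\gamma^-=0$.

A bit on this edge has two groups of $\lambda^2$ slots to itself, labeled 0 and 1. In these slots every node $k\ne i$, calm or not, sends $x_k^+=x_k^-$. A calm node $i$ sends $x_i^+$ in the group labeled by the bit and $x_i^-$ in the other. An alarmed node $i$ sends $x_i^-$ in both.

Node $j$ marks a group if the frequency of $y^*$ in it exceeds $(\gamma^++\gamma^-)/2$. If exactly one group is marked, it decodes the label of that group. Otherwise it declares an erasure. This rule has two properties.

- **(P1)** A bit from a calm node is decoded correctly except with probability $e^{-\Omega(\lambda^2)}$, by Hoeffding's inequality.
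- **(P2)** On a partially-connected edge, a bit from a calm node is either correct or erased. An alarmed sender always causes an erasure.

*Tables.* Node $j$ builds a table $T_j=(T_{j,k})_{k\in\operatorname{an}(j)}$ with entries $T_{j,k}\in\mathcal U_k^s$. At first it holds only $T_{j,j}$, its own observations at the sampling times.

In block $r$, a calm node $i$ sends on each outgoing edge its entries $T_{i,k}$ for all $k$ within directed distance $r-1$ of $i$. It holds these entries by induction on $r$. Each message is padded to a fixed positive length of $O(s)$ bits, and this determines $L$. From block $J$ on, the messages are complete tables.

*Tests.* At the end of block $r$, a calm node $j$ becomes alarmed in each of the following cases.

- **(a)** The type of its outputs outside the slots of this block is more than $\mu$ away from $\Gamma_j(\cdot|\mathbf 0)$.
- **(b)** An incoming message contains an erasure or is not a valid description, or two values for the same entry, received or stored, differ.
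- **(c)** We have $r\ge J$, and one of two things happens: the joint type of $T_j$ is more than $\mu$ away from $\{F_{\operatorname{an}(j)}:F\in\mathcal F\}$, or the types of $T_{j,j}$ and $U_j^n$ are more than $\mu$ apart.

A node that stays calm stores the new entries. Stored entries never change.

*Decision center.* Node $d$ declares $\hat{\mathcal H}=0$ if it is calm after the last block and the joint type of $T_d$ is within $\mu$ of $P_{\operatorname{an}(d)}$. Otherwise it declares $\hat{\mathcal H}=1$.

#### 2) Analysis of the covertness constraint

Consider the *ideal run*, in which all nodes stay calm and all table entries are the true samples. Its inputs are a function of the sources and the key. Couple it with the actual run by giving both the same outputs as long as their inputs have agreed.

The two runs coincide unless, in the ideal run, a bit is not decoded correctly or test (a) or (c) is triggered. By (P1), Hoeffding's inequality and $s\mu^2=\lambda^2$, this has probability at most
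$$\rho_n=e^{-\Omega(\lambda^2)},$$
uniformly over $F\in\mathcal F$. If $\mathcal F$ contains all pmfs, the first part of (c) is void. The same bound then holds for every fixed source sequence, because the sampling times are random.

In the ideal run, condition on the sources and the sampling times. The warden's observations in different windows are then independent. Each window contains one letter of law $\Gamma_Z(\cdot|\mathbf x)$, for a fixed $\mathbf x$, at a uniform position.

The likelihood ratio of a window against silence is an average of $\lfloor\ell/L\rfloor$ terms. Under silence these terms are independent with mean one, and by (2b) they have bounded variance. The $\chi^2$-divergence of a window, and hence its divergence, is therefore $O(L/\ell)$. Summing over the $\lambda L$ windows and using convexity, the divergence in (4) for the ideal run is
$$O(\lambda L^2/\ell)=O(\lambda^{12}/n).$$

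For either run, this divergence equals $-H(Z^N)-\mathbb E[\log\Gamma_Z^{\otimes N}(Z^N|\mathbf 0)]$. By Fano's inequality, the two entropies differ by at most $H_{\rm b}(\rho_n)+\rho_nN\log|\mathcal Z|$, where $H_{\rm b}$ is the binary entropy. By (2b), the two expectations differ by $O(\rho_nN)$. Since $N\rho_n\to0$, the actual run satisfies (4) with the uniformity claimed in the theorem.

#### 3) Analysis of error probabilities

*Analysis of $\alpha_n$.* Under $\mathcal H=0$, with probability tending to one, the actual run equals the ideal run and the sample has type within $\mu$ of $P_{\operatorname{an}(d)}$. Thus $\alpha_n\to0$.

*Analysis of $\beta_n$.* Let $\mathcal S_r$ be the set of nodes that are calm after block $r$, with $\mathcal S_0=\mathcal J$. Call block $r$ *stable* if $r\ge J$ and $\mathcal S_r=\mathcal S_{r-1}$. The sets decrease, so at least $\lambda-2J$ blocks are stable.

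Let $E_\mu(\mathcal S)$ be the minimum in (5) when (B1), (B2) and the conditions $\tilde U_{j,j}\sim\pi_j$ are required only up to distance $\mu$. Since $\mathcal F$ is closed, compactness gives $E_\mu(\mathcal S)\to E(\mathcal S)$ as $\mu\to0$.

Suppose that $\hat{\mathcal H}=0$ and that block $r$ is stable. Then $d\in\mathcal S_r$. If $j\in\mathcal S_r$ and $i\Rightarrow j$, then (P2) and test (b) show that $i\in\mathcal S_r$ and that $T_{i,k}=T_{j,k}$ for all $k\in\operatorname{an}(i)$. In particular, $\mathcal S_r$ is a cut.

For $j\in\mathcal S_r$, let $\tilde U_{j,k}$ be the letter of $T_{j,k}$ at a common uniform position in $\{1,\dots,s\}$. These variables satisfy (B3). By test (c) and the decision rule they satisfy the relaxed constraints, with $\pi$ equal to the type $\hat\pi$ of $\mathbf U^n$. Hence
$$D(\hat\pi\|Q)\ge E_\mu(\mathcal S_r)\quad\text{for every stable }r. \tag{12}$$

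The sequence $(\mathcal S_r)_r$ takes at most $(\lambda+1)^J$ values. Fix a value $(\sigma_r)_r$ that can occur together with $\hat{\mathcal H}=0$, and let $\mathcal I$ be its set of stable blocks.

For $r\in\mathcal I$, condition on the sources, the key, and any past with $\mathcal S_{r-1}=\sigma_r$. Outside the slots of block $r$, the input is zero on $\sigma_r$ and equals $\mathbf x^\star$ elsewhere. Outputs are independent across nodes and time. By the method of types and lower semicontinuity of divergence, the probability that no node of $\sigma_r$ is alarmed by test (a) is at most
$$\exp\big(-\ell\,[c(\sigma_r,\mathbf x^\star)-o(1)]\big). \tag{13}$$

Under $\mathcal H=1$, the source event $D(\hat\pi\|Q)\ge\max_{r\in\mathcal I}E_\mu(\sigma_r)$ required by (12) has probability at most $\exp(-n[\max_{r\in\mathcal I}E(\sigma_r)-o(1)])$. Multiply this by the conditional bounds (13), and bound the maximum below by $\frac1\lambda\sum_{r\in\mathcal I}E(\sigma_r)$. This gives
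$$\Pr\big[\hat{\mathcal H}=0,\ (\mathcal S_r)_r=(\sigma_r)_r\,\big|\,\mathcal H=1\big]\le\exp\Big(-\frac n\lambda\sum_{r\in\mathcal I}\big[E(\sigma_r)+\kappa\,c(\sigma_r,\mathbf x^\star)\big]+o(n)\Big).$$
Each summand is at least the value (11), and $|\mathcal I|/\lambda\to1$. A union bound over $(\sigma_r)_r$ completes the proof. ∎

### B. Achievability in Theorem 2

Fix a pair satisfying (10) and a sequence of centralized tests that achieves it. We may take these tests deterministic, since rounding a randomized test at most doubles its error probabilities.

#### 1) Coding scheme

There are three phases of $\lfloor N/3\rfloor$ channel uses.

*Phase 1.* Run the scheme of Section IV-A with $\mathbf x^\star=\mathbf 0$.

*Phase 2.* There are $J$ equal rounds, each divided equally into one segment for every $\mathbf x\in\mathcal X$. In that segment, an alarmed node $j$ sends $x_j$ and a calm node sends $0$. Let $3\mu_0$ be the least positive distance between $\Gamma_j(\cdot|\mathbf x)$ and $\Gamma_j(\cdot|\mathbf 0)$, over all $j$ and $\mathbf x$. A calm node $j$ becomes alarmed after a round if its output type in some segment is more than $\mu_0$ away from $\Gamma_j(\cdot|\mathbf 0)$.

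*Phase 3.* Calm nodes are silent. Alarmed nodes follow a fixed schedule that forwards each $U_k^n$ along a path to $d$, one edge at a time. This takes at most $J^2$ transmissions of equal length. Each uses a channel code for the DMC with the two inputs $\mathbf x^+,\mathbf x^-$ of that edge, which has positive capacity.

An alarmed $d$ applies the centralized test to the data it has decoded. A calm $d$ declares $0$ exactly when the type of $T_d$ is within $\mu$ of $P$.

#### 2) Analysis of error probabilities

Suppose that every output type in Phase 2 is within $\mu_0$ of its true law. If no node was alarmed in Phase 1, then none becomes alarmed. Otherwise, since the network is well connected, each round alarms a new node until all are alarmed.

For large $\kappa$, every code in Phase 3 has rate below half the capacity of its channel. By Hoeffding's inequality and the random coding bound [16], there is a constant $\zeta>0$, independent of $\kappa$, with the following property. For large $n$, except with probability $e^{-\zeta N}$, either all nodes stay calm throughout or $d$ applies the centralized test to the true data. Choose $\kappa_0$ large enough for this and so that $\zeta\kappa_0>\max\{E_{\rm I},E_{\rm II}\}$.

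It remains to treat the case where all nodes stay calm. If $d$ then declares $0$, inequality (12) holds with $\mathcal S_r=\mathcal J$. Under $\mathcal H=1$ this has probability at most $e^{-n(E_{\rm II}-o(1))}$. If $d$ declares $1$, test (c) shows that the type of $T_d$ is within $\mu$ of $Q$. Interchanging the hypotheses, this has probability at most $e^{-n(E_{\rm I}-o(1))}$ under $\mathcal H=0$. Both error probabilities thus have the required exponents.

#### 3) Analysis of the covertness constraint

Extend the ideal run by silence in Phases 2 and 3. The actual run differs from it with probability at most $\rho_n+e^{-\zeta N}$, so the argument of Section IV-A applies unchanged. ∎

## V. Proof of the Converse Results

### A. Common Lemmas

The following three lemmas are proved in the appendices. Call a sequence in $\mathcal X^N$ *light* if at most $N^{2/3}$ of its letters differ from $\mathbf 0$.

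**Lemma 1.** Let the sources be i.i.d. $F$, and suppose that the total variation between $P^F_{Z^N}$ and $\Gamma_Z(\cdot|\mathbf 0)^{\otimes N}$ vanishes. Then $\mathbf X^N$ is light with probability tending to one.

By Pinsker's inequality, (4) implies the hypothesis of Lemma 1. The converse uses covertness only through this lemma.

**Lemma 2.** Let $R=\bigotimes_{t=1}^mR_t$ and $R'=\bigotimes_{t=1}^mR'_t$, where $|\log(R_t/R_t')|\le\Lambda$ on the support of $R_t$. If $R(\mathcal A)\ge h>0$, then
$$R'(\mathcal A)\ge\frac h2\exp\Big(-D(R\|R')-\Lambda\sqrt{2m\log(2/h)}\Big).$$

**Lemma 3.** Let $\pi$ be a pmf on $\mathcal U$ and let $h_n=e^{-o(n)}$. If the sets $\mathcal B_j\subseteq\mathcal U_j^n$ satisfy $\pi_j^{\otimes n}(\mathcal B_j)\ge h_n$ for all $j\in\mathcal J$, then
$$Q^{\otimes n}\Big(\prod_j\mathcal B_j\Big)\ge e^{-nD(\pi\|Q)-o(n)},$$
where the $o(n)$ term does not depend on the sets.

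### B. The Upper Bound $\overline\theta$

Fix a covert sequence of schemes with $\limsup\alpha_n\le\epsilon$. Fix also a cut $\mathcal S$, together with a belief system and a pmf $\pi$ that attain $E(\mathcal S)$.

*Step 1: A network of copies.* Consider the pairs $(j,k)$ with $j\in\mathcal S$ and $k\in\operatorname{an}(j)$. Take the equivalence relation generated by
$$(i,k)\sim(j,k)\quad\text{whenever }j\in\mathcal S,\ i\Rightarrow j,\ k\in\operatorname{an}(i).$$
Here $i\in\mathcal S$ because $\mathcal S$ is a cut. We call the class $[j,k]$ a *copy* of node $k$. The relation satisfies
$$[j,k]=[j',k]\ \text{ and }\ l\in\operatorname{an}(k)\quad\Longrightarrow\quad[j,l]=[j',l]. \tag{14}$$
For a generating pair this holds because $\operatorname{an}(k)\subseteq\operatorname{an}(i)$, and it extends along chains of generating pairs.

We run the given scheme on the copies. Draw $n$ i.i.d. samples of the belief system and an independent key $K$. The copy $[j,k]$ observes $\tilde U_{j,k}^n$ and $K$, and it uses the encoders of node $k$. Its observation is well defined by (B3).

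At time $t$, the output of $[j,k]$ is drawn from $\Gamma_k(\cdot|\mathbf x)$. Here $x_l$ is the current input of $[j,l]$ for $l\in\operatorname{an}(k)$, and $x_l=0$ for all other $l$. This is well defined by (14). Different copies have independent noises.

For a fixed $j\in\mathcal S$, the copies $[j,k]$ with $k\in\operatorname{an}(j)$ are distinct and hear only one another. In the true network, the nodes of $\operatorname{an}(j)$ also hear only one another. Hence these copies, jointly with the key, behave exactly as the nodes of $\operatorname{an}(j)$ do when the sources are i.i.d. $F^{(j)}$.

Let $\boldsymbol\xi_j\in\mathcal X^N$ be the sequence of input vectors that drives the output of $[j,j]$. By (B1) and Lemma 1, all $\boldsymbol\xi_j$ with $j\in\mathcal S$ are light with probability tending to one. By (B2), the key and the decision of $[d,d]$ have the same joint law as $(K,\hat{\mathcal H})$ under $\mathcal H=0$.

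*Step 2: Fixing the key and the inputs.* Put $\eta=(1-\epsilon)/4$. Call a key value $\omega$ *good* if both of the following hold:

- $\Pr[\hat{\mathcal H}=0\mid\mathcal H=0,K=\omega]\ge2\eta$;
- given $K=\omega$, the probability that some $\boldsymbol\xi_j$ is not light is at most $\eta$.

For large $n$ we have $1-\alpha_n\ge3\eta$, so the first condition has probability at least $\eta$. By Markov's inequality, the second has probability tending to one. Good keys thus have probability at least $\eta-o(1)$.

Fix a good $\omega$. There are only $M_n=e^{o(n)}$ tuples of light sequences. So there is a light value of $(\boldsymbol\xi_j)_{j\in\mathcal S}$ with the following property. Given $K=\omega$, the event $\mathcal G$ that this value occurs and $[d,d]$ decides $0$ has probability at least $2h_n$, where $h_n\triangleq\eta/(2M_n)$.

From now on $(\boldsymbol\xi_j)_j$ denotes this fixed value. Let $a_{j,t}$ be entry $j$ of $\boldsymbol\xi_{j,t}$, which is the input of $[j,j]$ itself. If $i\Rightarrow j$, then $[j,i]=[i,i]$. Therefore
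$$\text{entry }i\text{ of }\boldsymbol\xi_{j,t}\text{ equals }a_{i,t}\quad\text{whenever }i=j\text{ or }i\Rightarrow j. \tag{15}$$

*Step 3: Separating the nodes.* For $j\in\mathcal S$, let $\mathcal A_j(u_j^n)$ be the set of sequences $y_j^N$ such that
$$f_{j,t}(u_j^n,\omega,y_j^{t-1})=a_{j,t}\quad\text{for all }t.$$
For $j=d$, require also $g(u_d^n,\omega,y_d^N)=0$. Put $R_j=\bigotimes_t\Gamma_j(\cdot|\boldsymbol\xi_{j,t})$.

Represent the noise of $[j,j]$ by an array of independent variables $\tilde Y_t(\mathbf x)\sim\Gamma_j(\cdot|\mathbf x)$, one for each time and each input vector. The sequence $(\tilde Y_t(\boldsymbol\xi_{j,t}))_t$ has law $R_j$ and is independent of $\tilde U_{j,j}^n\sim\pi_j^{\otimes n}$. On $\mathcal G$ it is the output of $[j,j]$, so it lies in $\mathcal A_j(\tilde U_{j,j}^n)$. Consequently
$$\sum_{u_j^n}\pi_j^{\otimes n}(u_j^n)\,R_j\big(\mathcal A_j(u_j^n)\big)\ge2h_n.$$

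The set $\mathcal B_j\triangleq\{u_j^n:R_j(\mathcal A_j(u_j^n))\ge h_n\}$ thus has $\pi_j^{\otimes n}(\mathcal B_j)\ge h_n$. Taking $\mathcal B_j=\mathcal U_j^n$ for $j\notin\mathcal S$, Lemma 3 gives
$$Q^{\otimes n}\Big(\prod_j\mathcal B_j\Big)\ge e^{-nE(\mathcal S)-o(n)}. \tag{16}$$

*Step 4: Returning to the true network.* Condition on $K=\omega$ and on $\mathbf U^n=\mathbf u^n\in\prod_j\mathcal B_j$. Represent the true noises by independent arrays $Y_{j,t}(\mathbf x)$ as above.

In the *forced run*, each node $j\in\mathcal S$ sends $a_{j,t}$ at time $t$, while the other nodes follow their encoders. Its input sequence $\mathbf X'^N$ depends only on the arrays of the nodes outside $\mathcal S$. Given those arrays, the sequences $(Y_{j,t}(\mathbf X'_t))_t$ for $j\in\mathcal S$ are independent, with laws
$$R_j'=\bigotimes_t\Gamma_j(\cdot|\mathbf X_t').$$
Suppose that each of them lies in $\mathcal A_j(u_j^n)$. By induction on $t$, the true run then coincides with the forced run, and $d$ declares $0$.

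By (15), the vectors $\mathbf X_t'$ and $\boldsymbol\xi_{j,t}$ agree in all entries that determine the support of $\Gamma_j$. Lemma 2 therefore applies to $R_j$ and $R_j'$. We may take $\Lambda=\log(1/\gamma_{\min})$, where $\gamma_{\min}$ is the least positive entry of the laws $\Gamma_j$.

At all but $JN^{2/3}$ times, every $\boldsymbol\xi_{j,t}$ equals $\mathbf 0$, and then $\mathbf X'_t$ vanishes on $\mathcal S$. Hence
$$\sum_{j\in\mathcal S}D(R_j\|R_j')\le\sum_{t=1}^Nc(\mathcal S,\mathbf X_t')+J^2\Lambda N^{2/3}.$$
Applying Lemma 2 with $h=h_n$ to each $j\in\mathcal S$ and multiplying, we obtain
$$\Pr[\hat{\mathcal H}=0\mid K=\omega,\mathbf U^n=\mathbf u^n]\ge\mathbb E\Big[\exp\Big(-\sum_{t=1}^Nc(\mathcal S,\mathbf X_t')-o(n)\Big)\Big]. \tag{17}$$

The $o(n)$ terms in (16) and (17) are deterministic and depend neither on $\omega$ nor on $\mathbf u^n$. The sum in (17) is at most $NC(\mathcal S)$. Averaging over sources and good keys yields
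$$\beta_n\ge\exp\big(-n[E(\mathcal S)+\kappa C(\mathcal S)]-o(n)\big).$$
Since the cut was arbitrary, this proves (8). ∎

### C. The Three Cases of Theorem 1

*Case 1.* In (7), take $p$ concentrated on a loudest input. This gives $\underline\theta=\overline\theta$.

*Case 2.* Let $M$ be the number of cuts. For each cut choose a maximizer in (6), and let $p$ be the uniform mixture of these choices. Then $\mathbb E_p[c(\mathcal S,\mathbf X)]\ge C(\mathcal S)/M$ for every cut. Recall that $C(\mathcal J)=0$ and $E(\mathcal J)\le D(P\|Q)$. Once $\kappa C(\mathcal S)\ge M\,D(P\|Q)$ for all cuts with $C(\mathcal S)>0$, both bounds in (8) equal $\min\{E(\mathcal S):C(\mathcal S)=0\}$.

*Case 3.* If $\{1,d\}$ is a cut, then node 2 has no outgoing partially-connected edge. Any belief system for $\{1,d\}$ then extends to $\mathcal J$, by letting node 2 share the belief of node 1. So $E(\mathcal J)\le E(\{1,d\})$, and the cut $\{1,d\}$ can be dropped from (7).

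Whichever of $\{d\}$ and $\{2,d\}$ are cuts have source term $D(P_d\|Q_d)$, attained by the same $\pi$. Hence
$$\underline\theta=\min\Big\{E(\mathcal J),\ D(P_d\|Q_d)+\kappa\max_p\min_{\mathcal S}\mathbb E_p[c(\mathcal S,\mathbf X)]\Big\}. \tag{18}$$
The inner minimum is over these cuts, and it is infinite if there are none. The bound $E(\mathcal J)$ follows from (8). It remains to prove the second bound when it is finite.

The first condition for a good key does not depend on the cut. So the keys that are good for all these cuts have probability at least $\eta-o(1)$. Fix such a key.

Node 1 receives nothing, so its input sequence is a function of $u_1^n$. There is thus a type $p_1$ such that the set $\mathcal B_1$ of sequences $u_1^n$ producing an input of that type satisfies $\pi_1^{\otimes n}(\mathcal B_1)\ge(N+1)^{-|\mathcal X_1|}$.

Extend $p_1$ to a pmf $p$ on $\mathcal X$ by choosing, for each $x_1$, a symbol $x_2$ that maximizes $c(\{d\},\mathbf x)$. If $\{d\}$ is not a cut, choose $x_2=0$. The term $c(\{2,d\},\mathbf x)$ does not depend on $x_2$. So for either cut and for $u_1^n\in\mathcal B_1$, the sum in (17) is at most $N\,\mathbb E_p[c(\mathcal S,\mathbf X)]$.

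Select the cut that minimizes this expectation, and use the present $\mathcal B_1$ in (16), as Lemma 3 allows. Given the key, the Type-II error probability is then at least $e^{-n\theta-o(n)}$, where $\theta$ is the second term of (18). Averaging over the keys completes the proof. ∎

### D. Converse of Theorem 2

The decision of the network is a randomized test on $\mathbf U^n$, so every achievable pair lies in $\mathcal R_{\rm cen}$. Since $\theta_0>0$, we have $\alpha_n\to0$, and (8) with the cut $\mathcal J$ gives $\theta_1\le E_{\rm II}$. Interchanging the hypotheses gives $\theta_0\le E_{\rm I}$. ∎

## VI. Conclusion

For a strictly positive alternative, a shared key and a standard warden, we determined the covert Stein-exponent of every point-to-point network, under covertness for any closed family of source laws containing the null. A missed detection occurs when a set of nodes holds plausible beliefs and fails to hear the alarms of all other nodes. The exponent is the least total cost of such an event. Partially-connected links matter beyond carrying data toward the decision center, because they force beliefs to agree. This explains both the gain from feedback and the gain from uninformative sensors in Example 1.

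With independent noises at the nodes, the same methods settle networks with a loudest input, relay channels, and all networks with enough channel uses per sample. They leave a gap for other networks with broadcast or interference, where the best alarm signal depends on a cut that the alarmed nodes do not know. Closing this gap remains open, as do correlated noises and the least key length.

## Appendix A: Proof of Lemma 1

By (2a) and the separating hyperplane theorem, there is a function $\varphi$ on $\mathcal Z$ whose mean $m(\mathbf x)$ under $\Gamma_Z(\cdot|\mathbf x)$ satisfies $m(\mathbf 0)=0$ and $m(\mathbf x)\ge1$ for $\mathbf x\ne\mathbf 0$. Put
$$\Phi=\sum_t\varphi(Z_t),\qquad\Delta=\Phi-\sum_tm(\mathbf X_t).$$
For every scheme, $\Delta$ is a sum of $N$ bounded martingale differences. By Chebyshev's inequality, $\Pr[|\Delta|>N^{2/3}/2]\to0$.

Under silence $\Phi=\Delta$, so $\Pr[\Phi>N^{2/3}/2]\to0$. This event depends only on $Z^N$, so by assumption its probability also vanishes under $P^F_{Z^N}$. The number of nonzero letters of $\mathbf X^N$ is at most $\sum_tm(\mathbf X_t)=\Phi-\Delta$, which proves the lemma. ∎

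## Appendix B: Proof of Lemma 2

Put $v=\Lambda\sqrt{2m\log(2/h)}$. By Hoeffding's inequality, the event $\log(R/R')>D(R\|R')+v$ has $R$-probability at most $h/2$. The part of $\mathcal A$ outside this event has $R$-probability at least $h/2$. On that part, $R'\ge R\,e^{-D(R\|R')-v}$. ∎

## Appendix C: Proof of Lemma 3

We follow the argument of [4]. The bounded differences inequality [18] has the following consequence. If a set has probability at least $h$ under a product measure on $n$ letters, then the Hamming distance to it exceeds $\sqrt{(n/2)\log(1/h)}+v$ with probability at most $e^{-2v^2/n}$.

Let $\hat{\mathcal B}_j$ be the Hamming neighborhood of $\mathcal B_j$ of radius
$$r_n=\sqrt{(n/2)\log(1/h_n)}+n^{2/3}=o(n).$$
By the union bound, $\pi^{\otimes n}(\prod_j\hat{\mathcal B}_j)\ge1/2$ for large $n$. Lemma 2 then gives
$$Q^{\otimes n}\Big(\prod_j\hat{\mathcal B}_j\Big)\ge e^{-nD(\pi\|Q)-O(\sqrt n)}.$$

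Every point of $\prod_j\hat{\mathcal B}_j$ differs from some point of $\prod_j\mathcal B_j$ at no more than $Jr_n$ times. By (1), such a change alters the $Q^{\otimes n}$-probability by a factor of at most $(\min_{\mathbf u}Q(\mathbf u))^{-Jr_n}=e^{o(n)}$. A Hamming ball of radius $Jr_n$ in $\mathcal U^n$ has $e^{o(n)}$ points. Therefore
$$Q^{\otimes n}\Big(\prod_j\hat{\mathcal B}_j\Big)\le e^{o(n)}\,Q^{\otimes n}\Big(\prod_j\mathcal B_j\Big),$$
and the lemma follows. ∎
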